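# One exact algorithm for discrete metric labeling on trees, cacti and graphs with bounded treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete metric labeling asks for a coloring of an $n$-vertex graph, each vertex choosing from its own list among $p$ colors, that minimizes the total nonnegative weight of the edges whose endpoints differ. Nicosia and Pacifici solved it by separate procedures in time $O(np)$ on trees, $O(np^2)$ on cacti, and $O(nkp^{k+1})$ on partial $k$-trees given with an elimination ordering. We obtain the three bounds from one algorithm and one running time analysis, with no block decomposition and no special treatment of cycles. The recursion is classical. The simplification comes from measuring its cost by a width that is at most $1$, $2$ and $k+1$ on the three classes. For fixed $k$ we also show how to find a suitable ordering in time $O(n^{k+2})$, so the proof uses no external algorithm beyond graph search.

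## 1 Introduction

Suppose that each operation of a production process can run on only some of the machines, and that moving a part between machines has a cost. Assigning the operations to machines at least cost is the application that led Nicosia and Pacifici [12] (see also the journal version [1]) to the *Discrete Metric Labeling Problem*, or DMLP.

An instance consists of a simple graph $G=(V,E)$ with $n$ vertices, nonnegative edge weights $w$, a set $C$ of $p$ colors, and assignment costs $c(v,i)\in\mathbb Z_+\cup\{+\infty\}$. We look for a coloring $f:V\to C$ minimizing
$$\sum_{v\in V}c(v,f(v))+\sum_{uv\in E}w(uv)\,\delta(f(u),f(v)),$$
where $\delta(i,j)$ is $0$ if $i=j$ and $1$ otherwise. A list $C_v$ of feasible colors is expressed by setting $c(v,i)=0$ for $i\in C_v$ and $c(v,i)=+\infty$ otherwise. This is the uniform case of the metric labeling problem of Kleinberg and Tardos [10]. It contains Multiway Cut, so it is NP-hard for $p\ge3$ [6].

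We give a new proof of the following result of [12]. The number $p$ is part of the input, and arithmetic operations have unit cost.

**Theorem 1.1** *An optimal coloring can be found in time*

*(i) $O(np)$ if $G$ is a tree;*

*(ii) $O(np^2)$ if $G$ is a cactus, that is, a connected graph with each edge on at most one cycle;*

*(iii) $O(nkp^{k+1})$ if $G$ has treewidth at most $k$, where $k\geq1$, and a perfect elimination ordering of a $k$-tree containing $G$ is given;*

*(iv) $O(n^{k+2}+np^{k+1})$ if $G$ has treewidth at most a fixed $k\ge 1$ and no ordering is given.*

The proof in [12] uses four procedures: for trees, for cycles, for the block-cutvertex tree of a cactus, and for the $k$-cliques of a $k$-tree, the last following [3]. Part (iv) relies on the embedding algorithm of Arnborg, Corneil and Proskurowski [2].

The shortest route to (iii) that we know is nonserial dynamic programming, or bucket elimination [4, 7]. Scornavacca and Weller [13] give a closely related treatment of parsimony problems on networks. The usual analysis of this method, however, yields only $O(np^2)$ on trees and $O(np^3)$ on cacti. It therefore leaves (i) and (ii) to separate arguments, and (iv) to a decomposition algorithm.

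Our proof shows that the separate arguments are unnecessary. When a vertex is eliminated, its edges to the remaining vertices can be left out of the table on which we minimize. The running time then depends on a smaller width, and a single count of cycles bounds this width for both trees and cacti. The sets that index the tables also give a short proof of (iv). The simplification concerns the theorem as a whole. For (iii) taken alone, our argument is a form of the classical one, and we do not claim that it is shorter.

The ingredients have the following sources.

- The sets $X_v$ and $B_v$ below correspond to the two kinds of context in the AND/OR search of Dechter and Mateescu [8].
- Lemma 2.2 extends to several edges at once a familiar shortcut for one edge, used for trees in [12] and for belief propagation in [9].
- Lemma 2.4 is related to the characterization of forests and cacti by edge-treewidth, due to Magne, Paul, Sharma and Thilikos [11]. Their ordering of a cactus is built from its block tree, whereas any graph search suffices here.
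- Lemma 2.7 is the idea of [2] in our notation. Bodlaender's much more involved algorithm [5] is faster for fixed $k$.

Section 2.1 presents the algorithm. Section 2.2 applies it to trees and cacti, and Section 2.3 to graphs with bounded treewidth. Section 3 contains closing remarks.

## 2 Polynomial time algorithms

Components can be colored separately, so we assume that $G$ is connected. For $S\subseteq V$, let $N(S)$ be the set of vertices outside $S$ that have a neighbor in $S$. We identify a vertex set with the subgraph it induces.

### 2.1 DMLP on an ordered graph

Number the vertices $1,\dots,n$. Let $S_v$ be the component of $\{v,\dots,n\}$ containing $v$, let $L_v$ be the set of earlier neighbors of $v$, and put
$$X_v=N(S_v),\qquad B_v=\{v\}\cup N(S_v-v).$$
Every vertex of $X_v$ precedes $v$. The *width* of the ordering is $b=\max_v|B_v|$.

Each component of $S_v-v$ equals $S_x$, where $x$ is its first vertex. We call such an $x$ a *child* of $v$. A set $S_x$ is a component of $S_v-v$ exactly when $v\in X_x$ and $X_x$ has no later vertex. Hence each $x>1$ has exactly one parent, the last vertex of $X_x$. By the definitions,
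$$B_v=\{v\}\cup\bigcup_{x\text{ child of }v}X_x,\qquad X_v=(B_v-v)\cup L_v. \tag{1}$$
In particular, $|X_x|\le b$ for every $x$.

For a coloring $\ell$ of $X_v$, let $F_v(\ell)$ be the least total cost of the vertices of $S_v$ and the edges meeting $S_v$, over all extensions of $\ell$ to $S_v$. Since $S_1=V$ and $X_1=\emptyset$, the single value of $F_1$ is the optimum. We write $(\ell,i)$ for $\ell$ extended by giving $v$ color $i$. A table ignores the colors of vertices on which it does not depend.

**Lemma 2.1** *Let*
$$H_v(\ell,i)=c(v,i)+\sum_{x\text{ child of }v}F_x(\ell,i). \tag{2}$$
*Then $H_v$ depends only on the colors of $B_v$, and*
$$F_v(\ell)=\min_{i\in C}\Big\{H_v(\ell,i)+\sum_{u\in L_v}w(uv)\,\delta(\ell(u),i)\Big\}. \tag{3}$$

**Proof.** The first claim follows from (1). An edge meeting $S_v$ either joins $v$ to $L_v$ or meets exactly one component of $S_v-v$. Once $X_v$ and $v$ are colored, these components can therefore be optimized independently. □

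The next lemma is the only place where the form of $\delta$ is used.

**Lemma 2.2** *Let $i^*$ minimize $H_v(\ell,\cdot)$. The minimum in (3) is attained at $i^*$ or at one of the colors $\ell(u)$, $u\in L_v$.*

**Proof.** Any other color pays for all the edges from $v$ to $L_v$. Replacing it by $i^*$ increases neither term in (3). □

The algorithm is as follows.

1. For $v=n,\dots,1$:

   (a) compute $B_v$ and $X_v$ by (1) and, if $v>1$, record $v$ as a child of the last vertex of $X_v$;

   (b) tabulate $H_v$ by (2), and store a minimizer $i^*$ for each coloring of $B_v-v$;

   (c) tabulate $F_v$ by (3), trying only the colors of Lemma 2.2, and store a best color for each entry.

2. For $v=1,\dots,n$, give $v$ the color stored for the current coloring of $X_v$.

**Proposition 2.3** *Given an ordering of width $b$, the algorithm finds an optimal coloring in time $O(nbp^b)$.*

**Proof.** The tables are correct by Lemmas 2.1 and 2.2. By downward induction on $v$, Step 2 colors $S_v$ so as to attain $F_v$, and so its output is optimal.

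Every table has at most $p^b$ entries, and locating an entry takes time $O(b)$. There are $n-1$ children in all, so Steps 1(a) and 1(b) take total time $O(nbp^b)$.

In Step 1(c), each entry has at most $|L_v|+1\le b+1$ candidate colors. The edge term of a candidate $i$ is the weight of all edges from $v$ to $L_v$, minus the weight of those ending at color $i$. One pass over $L_v$ gives these amounts for all candidates, and the required values of $H_v$ lie in one row of its table. Each entry thus takes time $O(b)$. Step 2 takes time $O(nb)$. □

It remains to find orderings of small width.

### 2.2 DMLP on trees, cycles and cacti

Number the vertices by breadth-first or depth-first search, so that each $v>1$ has an earlier neighbor.

**Lemma 2.4** *If every edge lies on at most $r$ cycles, this ordering has width at most $r+1$.*

**Proof.** We have $B_1=\{1\}$. Let $v>1$ and fix $a\in L_v$. The sets $P=\{1,\dots,v-1\}$ and $S_v$ are disjoint and connected. Each $y\in B_v-v$ lies in $P$ and has a neighbor $z\in S_v-v$. The edges $av$ and $zy$, a path from $v$ to $z$ in $S_v$, and a path from $y$ to $a$ in $P$ form a cycle. Its only edges between $P$ and $S_v$ are $av$ and $zy$. Different vertices $y$ therefore give different cycles through $av$, and $|B_v-v|\le r$. □

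Proposition 2.3 with $r=0$ proves Theorem 1.1(i), and with $r=1$ it proves (ii).

**Example 2.5** *Number a cycle $1,\dots,n$ in cyclic order. For $3\le v<n$ we have $X_v=\{1,v-1\}$ and $B_v=\{1,v\}$. If vertices $1$ and $v-1$ have colors $h$ and $j$, and $w$ is the weight of the edge from $v-1$ to $v$, Step 1(c) computes*
$$F_v(h,j)=\min\big\{H_v(h,j),\ w+\min_i H_v(h,i)\big\}.$$
*Three vertices take part in this step, but their $p^3$ joint colorings are never enumerated.*

### 2.3 DMLP on graphs with bounded treewidth

A graph has treewidth at most $k$ when it is a subgraph of a $k$-tree. A $k$-tree is built from a $k$-clique by repeatedly adding a vertex adjacent to exactly the vertices of some $k$-clique. Number $V$ in the order of such a construction, or in the reverse of any perfect elimination ordering of the $k$-tree. We need only one property of this numbering: the set $K(v)$ of earlier vertices of $V$ adjacent to $v$ in the $k$-tree is a clique of the $k$-tree, of size at most $k$. In particular, $|E|\le kn$.

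**Lemma 2.6** *In this ordering, $X_v\subseteq K(v)$ for every $v$.*

**Proof.** We use downward induction on $v$. If $x$ is a child of $v$, then $X_x\subseteq K(x)$ is a clique of the $k$-tree whose last vertex is $v$, so $X_x-v\subseteq K(v)$. Also $L_v\subseteq K(v)$. Now apply (1). □

Since $B_v\subseteq X_v\cup\{v\}$, the width is at most $k+1$, and Proposition 2.3 proves Theorem 1.1(iii). Only the inequality $|X_v|\le k$ matters, so for (iv) we can search for it directly, without constructing a $k$-tree.

**Lemma 2.7** *For fixed $k$, given a graph of treewidth at most $k$, an ordering with $|X_v|\le k$ for all $v$ can be found in time $O(n^{k+2})$.*

**Proof.** Recursively, call a nonempty connected set $S$ *good* if $|N(S)|\le k$ and $S$ has a vertex $v$, its *pivot*, such that all components of $S-v$ are good. In the ordering of Lemma 2.6, every $S_v$ is good with pivot $v$, by downward induction. Hence $V$ is good.

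Run this recursive test on $V$, trying every pivot and storing each answer, with a successful pivot, under the key $(N(S),\min S)$. Here the minimum refers to any fixed numbering. Sets with $|N(S)|>k$ are rejected at once. A connected set $S$ is a component of $G-N(S)$, so it is determined by $N(S)$ and any one of its vertices. Thus only $O(n^{k+1})$ pairs $(S,v)$ are tried. For each pair, the components of $S-v$ and their keys are found in time $O(n+|E|)=O(n)$.

Now list $V$ recursively: to list a good set $S$, write its pivot $v$ and then list the components of $S-v$. Every set $S$ met in this process is connected and starts with $v$, and $N(S)$ consists of earlier pivots. Therefore $S=S_v$ in the resulting ordering, and $|X_v|\le k$. □

Together with Proposition 2.3, this proves (iv) and completes the proof of Theorem 1.1.

## 3 Conclusions

The polynomial cases of DMLP in [12] all follow from the bound $O(nbp^b)$, with assignment costs allowed throughout. The graph class affects only the choice of the ordering. The proof also gives two extensions.

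1. Connected graphs in which every edge lies on at most $r$ cycles are solved in time $O((r+1)np^{r+1})$, by Lemma 2.4.

2. Parts (iii) and (iv) hold for arbitrary edge cost functions that can be evaluated in constant time. Since $|X_v|\le k$ there, Step 1(c) can try all $p$ colors within the stated bounds.
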